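# Softmax Attention Provably Loses Plasticity on a Stream of Teacher Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained on a long sequence of tasks often lose the ability to learn new ones. In transformers, this loss of plasticity has been observed together with collapsed attention heads. It has remained open whether gradient training on changing tasks provably produces such a collapse, and whether the collapse suffices to stop learning. We answer both questions for position-only softmax attention trained by population gradient flow on a stationary stream of teachers. With one head, context length $D$ and long tasks, a fresh layer learns every task, while a continually trained layer explains only an $O(1/D)$ fraction of the signal in the long run. The cause is a tight law: training for time $T$ on one task makes the next take time $\Theta(DT)$. With any number of heads, weight decay on the values, or resetting them between tasks, makes every head converge almost surely to a fixed one-hot pattern. Finally, decaying the attention logits keeps a single head plastic on every stream of unit-norm single-position teachers.

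## 1 Introduction

Continual training is the natural way to keep a model up to date. However, a network that has been trained for a long time often learns new tasks worse than a freshly initialized one (Ash and Adams, 2020; Nikishin et al., 2022; Lyle et al., 2023; Dohare et al., 2024). This phenomenon is called *loss of plasticity*. Hernandez-Garcia et al. (2026) report it in transformer language models, along with a growing number of overly concentrated or overly diffuse attention heads. They note that these changes in attention have not been directly studied in the plasticity literature.

Existing theory covers parts of the picture. Joudaki et al. (2025) identify manifolds of frozen or duplicated units that trap gradient dynamics once they are entered. Mei et al. (2020b) show that softmax policy gradient is slow to leave a bad corner of the simplex. For attention trained on a single task, Wang et al. (2024) and Zhang et al. (2026) prove convergence to a sparse teacher pattern, and Varre et al. (2026) prove a bias towards low entropy. These results do not determine what happens when tasks keep changing, since each new task pushes against the saturation left by the previous one. This leaves the following question.

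*On a stationary stream of tasks, each of which it could learn, does an attention layer provably lose the ability to learn?*

We show that it does. To our knowledge, this is the first such proof for softmax attention. Our contributions are as follows.

- For one head, continual training is within a constant factor of never training the attention at all, no matter how long each task lasts. We also give matching upper and lower bounds on the time needed to switch tasks.
- For any number of heads and any initialization, two common remedies, weight decay and last-layer resets, lead to permanent collapse when they act on the values alone. With resets and a wide output, all heads collapse onto one position during the first task.
- For one head, weight decay on the logits gives an error bound that does not deteriorate with the number of tasks.

## 2 Problem setup

The input is $X=[x_1,\dots,x_D]\in\mathbb R^{d\times D}$, with $D\ge2$ and $\mathbb E[x_kx_l^\top]=\mathbb 1\{k=l\}I_d$. A teacher $W=(W_1,\dots,W_D)$ has *taps* $W_k\in\mathbb R^{M\times d}$ and outputs $\sum_kW_kx_k$.

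**Example 2.1 (Single-position teacher).** The teacher $(j,U)$ has $W_j=U\neq0$ and all other taps zero. It selects one token and applies a linear map to it.

**Example 2.2 (Random convolution).** Draw a random nonempty set of positions that contains each position with positive probability. Fill the corresponding taps with independent centered Gaussian entries.

**Attention layer.** The student has $H$ heads with trainable values $V_h\in\mathbb R^{M\times d}$ and positional logits $\theta_h\in\mathbb R^D$:
$$f(X)=\frac1H\sum_{h=1}^HV_hXs_h,\qquad s_h=\mathrm{softmax}(\theta_h).$$
Up to the factor $1/H$, this is the regression model of Yüksel et al. (2026). Write $P_k=\frac1H\sum_hs_{hk}V_h$ for the student's taps and $R_k=W_k-P_k$ for the residuals. The population squared loss is $L=\frac12\sum_k|R_k|^2$, where $|\cdot|$ is the Euclidean or Frobenius norm.

We run gradient flow at rate $H$ on $F=L+\frac1{2H}\sum_h(\lambda|V_h|^2+\mu|\theta_h|^2)$. With $g_{hk}=\langle V_h,R_k\rangle$ and $\bar g_h=\sum_ks_{hk}g_{hk}$, the flow is
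$$\dot V_h=\sum_ks_{hk}R_k-\lambda V_h,\qquad \dot\theta_{hk}=s_{hk}(g_{hk}-\bar g_h)-\mu\theta_{hk}.\tag{1}$$

**Continual training.** Task $n$ uses the teacher $W^{(n)}$ during $[(n-1)\tau,n\tau)$. The logits always carry over to the next task, and $\mu=0$ except in Theorem 3.5. We consider three protocols.

- *Plain training:* $\lambda=0$, and the values carry over.
- *Value decay:* $\lambda>0$, and the values carry over. This models the common practice of exempting position biases from weight decay.
- *Value reset:* $\lambda=0$, and the values are set to zero at the start of each task. This models a new linear readout for each task, as in the Continual ImageNet benchmark of Dohare et al. (2024).

We measure performance by the explained fraction of the current teacher and its time average:
$$G(t)=1-\frac{2L(t)}{\sum_k|W_k|^2},\qquad \bar G_N=\frac1{N\tau}\int_0^{N\tau}G(t)\,dt.$$
The zero predictor has $G=0$. A single head with frozen attention $s$ and optimal values has $G=s_j^2/|s|^2$ on the teacher $(j,U)$. This averages to $1/D$ over a uniform position $j$.

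## 3 Main results

We first record that finite logits are never a trap for a single task.

**Proposition 3.1.** Let $\lambda=0$. For any $H$, any initial logits and zero initial values, the loss on a fixed single-position teacher tends to zero.

On a stream of tasks the behavior is very different.

**Theorem 3.2.** Let $H=1$ and $\tau\ge1$, use plain training or value reset, and let all teachers be single-position teachers of unit norm. There are absolute constants $c,C>0$ such that the following hold.

1. From zero initialization, the first task satisfies
$$\bar G_1\ge1-\frac{C(D\log D+\log\tau)}{\tau}.$$
2. Suppose the positions $j_n$ are i.i.d. uniform and independent of the matrices $U_n$. For every initialization and every $N$,
$$\mathbb E\,\bar G_N\le C\Big(\frac1D+\frac1N+\frac{D\log D}{\tau}\Big).$$
3. Train from zero on one teacher for a time $T\ge T_0(D)$, and then switch to a teacher at another position. The further time needed to reach $G=1/2$ lies between $cDT$ and $CDT$.

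Take $D$ large, $\tau\ge D^2\log D$ and $N\ge D$. Restarting the whole layer for each task then explains almost all of the signal. Continual training explains $O(1/D)$, like frozen attention. The third result shows why longer tasks do not help: each unit of time spent on a solved task adds order $D$ units to the next one. Since identical heads remain identical, the theorem also covers any number of heads with a common initialization.

The next theorem allows arbitrary heads and shows that the damage can be permanent.

**Theorem 3.3.** Use value decay or value reset, with any $H$, any $\tau>0$ and any initialization. Suppose the teachers are i.i.d. and satisfy the following conditions.

- (A1) They have a finite second moment.
- (A2) Their law is unchanged by flipping the sign of any one tap.
- (A3) For each $j$, the support of their law contains a teacher $(j,U)$. Under value reset, it contains such teachers of arbitrarily large norm.

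Then almost surely there are positions $i_1,\dots,i_H$ such that $1-s_{h,i_h}(t)=\Theta(1/t)$ for all $h$. Moreover, uniformly over the duration of task $n$,
$$2L\ge\sum_{k\notin\{i_1,\dots,i_H\}}|W^{(n)}_k|^2-o(1)\qquad(n\to\infty).$$

Example 2.2 satisfies the assumptions. Consider in particular a uniform position $j$ with a Gaussian matrix $U$. By Proposition 3.1 and continuity in $\lambda$, a fresh layer has arbitrarily small mean final error if $\tau$ is large and $\lambda$ is then taken small. The continually trained layer eventually makes vanishing progress on at least a fraction $1-H/D$ of the tasks.

When $H\ge D$, one may hope that the collapsed heads cover all positions. The following result shows that they need not, and that collapse can be immediate.

**Theorem 3.4.** Use value reset, with any $H$ and any initial logits in $[-1,1]$. Let the teachers be $(j_n,U_n)$, with i.i.d. uniform positions and $|U_n|=\omega$. There is a constant $C_\tau$, depending only on $\tau$, such that the following hold whenever $\delta\in(0,1)$ and $\omega^2\ge C_\tau D^3\log(2/\delta)$.

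1. At the end of the first task, $G\ge1-4e^{-2\tau}$.
2. With probability at least $1-\delta$, we have $G\le C_\tau D^2/\omega^4$ throughout every task with $j_n\ne j_1$.

If the rows of $U_n$ have unit norm, then $\omega^2=M$, so the condition says that the output is wide. Nothing in the statement depends on the number of heads.

Lastly, we show that regularizing the logits removes the obstruction of Theorem 3.2.

**Theorem 3.5.** Let $H=1$, $\lambda=0$ and $0<\mu\le1/(120D)$, and start from zero. For every sequence of unit-norm single-position teachers and every $N$, with or without resets,
$$\bar G_N\ge1-3\mu\log\frac1\mu-\frac{400D^3}{\mu^2\tau}.$$

## 4 Proof sketch of Theorems 3.2 and 3.3

**Step 1. Success causes saturation.** A single head that has started to learn a task reaches error $O(1/\ell)$ after a further time $\ell$. Its attention on a typical other position is then $O(1/\sqrt{D\ell})$.

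**Step 2. Saturation blocks later tasks.** After a switch to position $j$, the value matrix shrinks to size $O(s_j)$. The logits then move at speed $O(s_j^2)$. A success of duration $\ell$ is therefore followed, with constant probability, by a failure of duration $\Omega(D\ell)$. Counting these disjoint periods gives Theorem 3.2.

**Step 3. Removing value norm sharpens attention.** Growth of $|V_h|^2$ sharpens a saturated head, and its decrease under the loss gradient undoes this. Decay and resets remove the norm without undoing the sharpening. Deeply saturated states therefore persist forever with probability at least $1/2$. A minimal-support argument shows that such states are accessible from everywhere, and Lévy's zero-one law gives Theorem 3.3.

## 5 Conclusions and limitations

We have proved that softmax saturation can arise from training on a stationary stream, and that it is enough to destroy plasticity. Our theory concerns position-only attention, linear teachers and population gradient flow. Sampling noise and adaptive optimizers may behave differently, and we do not claim that this is the only mechanism in language models. Theorem 3.3 gives no bound on the onset time. Plain training and logit decay with several non-identical heads remain open.

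## Appendix A. Notation

We write $e_j$ for a standard basis vector, $|W|^2=\sum_k|W_k|^2$, and $|V|^2=\frac1H\sum_h|V_h|^2$. The *leak* of a head relative to position $i$ is $z=(1-s_i)/s_i$. Constants $c,C$ may change from line to line. They are absolute unless stated otherwise, and $c_\tau,C_\tau$ depend only on $\tau$.

## Appendix B. Additional related works

**Plasticity.** Recent work studies the prediction of plasticity (Wang et al., 2026), the role of the readout (Ren et al., 2026), gradual task changes (Liu and Mou, 2026), and overparameterization (arXiv:2612.25645). Springer et al. (2025) show that longer pretraining can harm fine-tuning. Regularizing towards the initialization, as in Theorem 3.5, was proposed by Kumar et al. (2023).

**Techniques.** Wang et al. (2024) and Zhang et al. (2026) observe that values started at zero remain scalar multiples of the teacher's matrix. We use this reduction in (4). The latter work also proves a $\Theta(1/T)$ single-task rate from zero initialization, so the first part of Theorem 3.2 serves only as a baseline. Lemma D.2 is a non-uniform Łojasiewicz inequality in the style of Mei et al. (2020a). Combining accessibility with a positive probability of trapping is standard in stochastic approximation (Benaïm, 1999).

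## Appendix C. Basic identities and proof of Proposition 3.1

Let $\mu=0$. Fix a head and a position $i$, and put $\xi_k=\bar g-g_k$ and $p_k=s_k/(1-s_i)$ for $k\ne i$. By (1), $\dot\theta_k=-s_k\xi_k$ and $\dot\theta_i=\sum_{k\ne i}s_k\xi_k$. Differentiating $z=\sum_{k\ne i}e^{\theta_k-\theta_i}$ gives
$$\frac{d}{dt}\frac1z=s_i\sum_{k\ne i}(p_k+p_k^2)\,\xi_k,\qquad 1\le\sum_{k\ne i}(p_k+p_k^2)\le2.\tag{2}$$
The value equation gives
$$\bar g_h=\frac12\frac{d}{dt}|V_h|^2+\lambda|V_h|^2,\qquad \frac12\frac d{dt}|V|^2=\sum_k\langle P_k,R_k\rangle-\lambda|V|^2\le\frac{|W|^2}4-\lambda|V|^2.\tag{3}$$

Now let $\lambda=0$, let the teacher be $(j,U)$ with $|U|=\omega$, and let the values start at zero. By uniqueness of solutions, $V_h=a_hU$ and $R_k=r_kU$, where
$$r=e_j-\frac1H\sum_ha_hs_h,\qquad \dot a_h=\langle s_h,r\rangle,\qquad \xi_{hk}=\omega^2a_h(\dot a_h-r_k).\tag{4}$$
Since the loss decreases, $|r|\le1$.

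**Proof of Proposition 3.1.** We have $\dot a_h(0)=s_{hj}>0$, so $|r|\le1-\gamma$ for some $\gamma>0$ and all $t\ge1$. At each such time, some head has $a_hs_{hj}\ge1-r_j\ge\gamma$. For that head, the identity $\dot\theta_{hj}=\omega^2a_hs_{hj}(r_j-\dot a_h)$ yields
$$|r_j|\le|\dot a_h|+|\dot\theta_{hj}|/(\gamma\omega^2).$$
The velocity of the gradient flow is square integrable, so $r_j$ is too. By (4), $\frac{d}{dt}\frac1{2H}\sum_ha_h^2=r_j-|r|^2$. Hence $t|r(t)|^2\le\int_0^t|r|^2\le\int_0^tr_j=O(\sqrt t)$. ∎

## Appendix D. Proof of Theorem 3.2

In this section $H=1$, $\lambda=0$, and the current teacher is $(j,U)$ with $|U|=1$. Define
$$u_k=\frac{s_k^2}{|s|^2},\qquad Q=\dot V=s_jU-|s|^2V,\qquad \rho=\frac{|Q|}{|s|}.$$
Note that $1/D\le|s|^2\le1$.

### D.1 Dynamics within a task

**Lemma D.1.** We have $G=u_j-\rho^2$. If $\rho\le1$, then for every $k$,
$$\Big|-\frac{\partial L}{\partial\theta_k}-u_j\big(\mathbb 1\{k=j\}-u_k\big)\Big|\le6\sqrt{u_k}\,\rho.$$

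*Proof.* Since $G=2s_j\langle V,U\rangle-|s|^2|V|^2$, expanding $|Q|^2$ gives the first claim. Next, $P_k=s_kV=\sqrt{u_ku_j}\,U-q_k$, where $q_k=s_kQ/|s|^2$ has norm $\sqrt{u_k}\rho$. By (1),
$$-\frac{\partial L}{\partial\theta_k}=\mathbb 1\{k=j\}\langle P_k,U\rangle-|P_k|^2-\langle P_k,Q\rangle.$$
The three terms differ from $\mathbb 1\{k=j\}u_j$, $u_ku_j$ and $0$ by at most $1$, $3$ and $2$ times $\sqrt{u_k}\rho$, respectively. ∎

**Lemma D.2.** There is an absolute constant $C_0$ such that, if $G(t_0)\ge\gamma>0$, then at all later times $t$ in the same task,
$$t-t_0\le C_0\Big(\frac1\gamma+D\log D+\frac1{1-G(t)}\Big).$$

*Proof.* We have $\dot G=2(|Q|^2+|\dot\theta|^2)$. With $y=G(1-G)$, we claim that $\dot G\ge cy^2/(1+Dy)$ whenever $G>0$.

Suppose $G\le1/2$. If $\rho^2\ge10^{-4}G$, then $|Q|^2\ge10^{-4}G/D$. Otherwise $G\le u_j\le1.01G$, and Lemma D.1 gives $\dot\theta_j\ge G/4$.

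Suppose $G>1/2$, and put $\delta=1-G$. If $\rho\le\delta/100$, then $1-u_j\ge0.99\delta$, and Lemma D.1 gives $\dot\theta_j\ge\delta/4$. Otherwise $|Q|\ge\delta s_j/100$, and Cauchy–Schwarz gives
$$1/s_j\le1+\sqrt{D(1-u_j)/u_j}\le1+\sqrt{2D\delta}.$$
The claim follows in all four cases.

Integrate $dt\le C(y^{-2}+D/y)\,dG$ from $\gamma$ to $G(t)$. The result is at most $C\sum_x(x+D\log x)$, where $x$ takes the values $1/\gamma$ and $1/(1-G(t))$. Finally, $D\log x\le D\log D+x$. ∎

### D.2 Dynamics after a solved task

**Lemma D.3.** There is an absolute constant $c_0\in(0,1/16)$ with the following property. Suppose that at time $0$ the layer has $1-G\le\delta\le c_0/D$ on a teacher at position $i$, and put $b_k=s_k(0)$. Then $\sum_{k\ne i}b_k^2\le\delta$ and $|V(0)|\le4$.

Suppose also that the positions $j(t)$ used during $[0,T]$ differ from $i$ and satisfy $\int_0^Tb_{j(t)}^2\,dt\le c_0$. Then throughout $[0,T]$,
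$$b_k/2\le s_k\le2b_k\ \text{ for all }k,\qquad s_i\ge1/2,\qquad G\le16\delta<1/D.$$

*Proof.* By Lemma D.1, $\sum_{k\ne i}b_k^2\le1-u_i\le\delta$. Hence $1-b_i\le\sqrt{c_0}$. Since $|b_iV(0)-U|\le1$, we get $|V(0)|\le4$.

As long as $b_k/2\le s_k\le2b_k$ for all $k$, we have $1-s_i\le2\sqrt{c_0}\le1/2$, and therefore
$$\frac d{dt}|V|^2\le2s_j|V|-\tfrac12|V|^2\le4s_j^2-\tfrac14|V|^2.$$
Resets only decrease $|V|$, so $\int|V|^2\le C$. Equation (1) reads
$$\dot\theta_k=\langle V,U\rangle s_j(\mathbb 1\{k=j\}-s_k)-|V|^2s_k(s_k-|s|^2).$$
Thus $|\dot\theta|_\infty\le s_j|V|+(1-s_i)|V|^2$. By Cauchy–Schwarz, $\int|\dot\theta|_\infty\le C\sqrt{c_0}$.

For small $c_0$, each $\log s_k$ therefore moves by strictly less than $\log2$, so the assumed bounds persist up to time $T$. Finally, $G\le u_j\le16b_j^2\le16\delta$. ∎

### D.3 Proof of the three conclusions

**First conclusion.** Suppose that $G(D)\le1/(100D)$. The length of the trajectory on $[0,D]$ is at most $\sqrt{DG(D)/2}\le0.1$. On this interval we then have $|V|\le0.1$ and $s_k\in[1/(2D),2/D]$, so $|Q|\ge1/(4D)$. This gives $G(D)\ge1/(8D)$, a contradiction.

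Lemma D.2 with $\gamma=1/(100D)$ now yields
$$1-G(t)\le C/t\qquad\text{for }t\ge CD\log D.\tag{5}$$
Before that time $G\ge0$. Integrating proves the claim.

**Second conclusion.** Let $\ell_n$ be the amount of time in task $n$ during which $G\ge1/D$. Since $G$ increases within a task, these times form a final interval of the task. Call task $n$ *long* if $\ell_n\ge C_1D\log D$, where $C_1$ is a large absolute constant. By Lemma D.2, a long task ends with
$$1-G\le\delta_n:=2C_0/\ell_n\le c_0/D.$$

Let $m_n=\lfloor c_1D\ell_n/\tau\rfloor$, where $c_1=\min\{1/4,\,c_0/(8C_0)\}$. Condition on the history up to the end of a long task $n$, and let $b$ be the attention vector at that time. The next $m_n$ positions include $j_n$ with probability at most $m_n/D\le1/4$. Moreover,
$$\mathbb E\Big[\tau\sum_{l=n+1}^{n+m_n}b_{j_l}^2\mathbb 1\{j_l\ne j_n\}\Big]\le\frac{\tau m_n\delta_n}{D}\le\frac{c_0}4.$$
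By Markov's inequality and Lemma D.3, with conditional probability at least $1/2$ all of the next $m_n$ tasks have $\ell_l=0$. In that case, call task $n$ *blocking*.

The index sets $\{n,\dots,n+m_n\}$ of the blocking tasks $n\le N$ are disjoint subsets of $\{1,\dots,N+D\}$. Since $m_n+1\ge c_1D\ell_n/\tau$, taking expectations gives
$$\frac{c_1D}{2\tau}\,\mathbb E\sum_{n\le N,\ n\text{ long}}\ell_n\le N+D.$$
The integral of $G$ over task $n$ is at most $\tau/D+\ell_n$. Each task that is not long has $\ell_n<C_1D\log D$. Summing and dividing by $N\tau$ proves the claim.

**Third conclusion.** Let $i$ be the first position. By symmetry, all $s_k$ with $k\ne i$ share a value $b(t)$ during the first task. By (5) and Lemma D.3, for $t\ge t_1:=CD\log D$ we have $b(t)^2\le C/(Dt)$ and $|V|\le4$. Write $b=b(T)$. After the switch, Lemma D.3 keeps $G<1/2$ for a time $c_0/b^2\ge cDT$. This is the lower bound.

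For the upper bound, we first bound $b$ from below. During the first task, $\xi_k=\langle V,\dot V\rangle+b(t)|V|^2$. For $t\ge t_1$, we also have $\int_t^{2t}|\dot V|\le\sqrt{tL(t)}\le C$. So (2) gives
$$\frac1{z(T)}\le\frac1{z(t_1)}+C\log T+C\sqrt{T/D}\le C'\sqrt{T/D}$$
once $T\ge T_0(D)$. Hence $b=zs_i/(D-1)\ge c/\sqrt{DT}$.

For a time $c_0/b^2$ after the switch, Lemma D.3 gives $u_j\ge b^2/4$ and $|s|^2\ge1/4$. Therefore
$$\dot G\ge2|s|^2(u_j-G)\ge\tfrac12(b^2/4-G).$$
Since $G\ge-24$ at the switch, $G$ reaches $b^2/8$ within time $C\log(1/b)$, which is at most $c_0/b^2$ for large $T$. By Lemma D.2, it then reaches $1/2$ within time $C(b^{-2}+D\log D)\le CDT$. ∎

## Appendix E. Proof of Theorem 3.3

With $\mu=0$, the attention vectors obey $\dot s_h=(\mathrm{diag}(s_h)-s_hs_h^\top)^2g_h$. This polynomial equation extends the flow to the closed simplex, where zero coordinates remain zero. By (3), solutions exist for all time. They depend continuously on the initial state and on the teachers.

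### E.1 Capture by a strong teacher

**Lemma E.1.** Consider one task in the setting of (4). Suppose each head is either *near*, meaning $s_{hj}(0)\ge\sigma>0$, or *far*, meaning $s_{hj}(0)=0$. If $\omega^2\sigma^3\ge C_\tau$, then the leak of every near head relative to $j$ satisfies
$$1/z_h(\tau)\ge1/z_h(0)+c_\tau\sigma\omega^2.$$
If all heads are near, then also $|r(\tau)|\le2e^{-\tau}$.

*Proof.* A head with $z_h(0)=0$ stays at $e_j$ and satisfies the leak bounds below trivially. Let $\nu=\max_h|a_h|(1-s_{hj})$, so that $\sum_{k\ne j}|r_k|\le\nu$. Put $\nu_0=\sigma e^{-\tau}/16$. Consider the maximal initial interval of the task on which
$$\nu\le\nu_0,\qquad r_j\ge e^{-\tau}/2,\qquad s_{hj}\ge\sigma/2\ \text{ for all near heads}.$$

On this interval, a near head has $x:=s_{hj}r_j\ge4\nu_0$. Hence $3x/4\le\dot a_h\le5x/4$, and $\dot a_h-r_k\ge x/2\ge\frac25\dot a_h$ for $k\ne j$. By (2) and (4), $s_{hj}$ is nondecreasing, and
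$$1/z_h(t)\ge1/z_h(0)+\sigma\omega^2a_h(t)^2/5.\tag{6}$$
It follows that
$$a_h(1-s_{hj})\le\min\{a_h,\,5/(\sigma\omega^2a_h)\}\le\nu_1:=3/(\omega\sqrt\sigma).$$
A far head has $|\dot a_h|\le\nu$. Thus $\nu(t)\le\nu_1+\int_0^t\nu$, and Grönwall's inequality gives $\nu\le\nu_1e^\tau<\nu_0$.

Let $\bar a=\frac1H\sum_{h\text{ near}}a_h$. Then $1-\bar a\le r_j\le1-\bar a+\nu$ and $\dot{\bar a}\le1-\bar a+2\nu_0$. So $r_j\ge e^{-t}-2\nu_0>e^{-\tau}/2$. All three conditions hold strictly, and the interval is the whole task.

For near heads we now have $a_h(t)\ge\frac38\sigma e^{-\tau}t$. By (6), $z_h(t)\le(t_1/t)^2$, where $t_1=6e^\tau/(\omega\sigma^{3/2})\le\tau/2$. Hence $s_{hj}\ge1/2$ on $[\tau/2,\tau]$, which gives $a_h(\tau)\ge c_\tau$. The first claim follows from (6).

If all heads are near, then $\dot{\bar a}\ge1-\bar a-\min\{1,(t_1/t)^2\}-\nu$. Therefore
$$|r(\tau)|\le e^{-\tau}+2t_1+3\nu_1e^\tau\le2e^{-\tau}$$
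when $C_\tau$ is large. ∎

### E.2 Saturated states persist

In the rest of this appendix, constants may depend on $H,D,\tau,\lambda$ and the teacher law.

**Lemma E.2.** For every $B$ there is a $z_0>0$ with the following property. Suppose that at the start of a task the logits are finite, $|V|\le B$, and each head $h$ has leak at most $z_0$ relative to some position $i_h$. Then, with probability at least $1/2$, all these leaks are $\Theta(1/t)$ as $t\to\infty$.

*Proof.* There are finitely many choices of $(i_h)$, so we fix one.

*The frozen system.* Let $V^0,R^0$ be the values and residuals obtained from the same teachers when each $s_h$ is held at $e_{i_h}$. Under value decay, we extend the teacher sequence to negative indices and take the stationary solution of this damped linear equation. Under both protocols, the paths of $V^0$ on successive tasks form a stationary ergodic sequence with finite second moments.

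For $k\ne i_h$, put $\xi^0_{hk}=\langle V^0_h,R^0_{i_h}-R^0_k\rangle$. The frozen system decouples across positions. Flipping tap $k$ in all teachers negates $R^0_k$ and leaves $V^0_h$ unchanged. So $\langle V_h^0,R_k^0\rangle$ has mean zero by (A2). By (3), the mean of $\xi^0_{hk}$ per unit time is
$$\kappa_h=\frac\lambda\tau\,\mathbb E\int_0^\tau|V_h^0|^2\quad\text{(decay)},\qquad \kappa_h=\frac{\mathbb E|V^0_h(\tau-)|^2}{2\tau}\quad\text{(reset)}.$$
Both are positive, since tap $i_h$ is nonzero with positive probability.

Write $Y=|V^0|+|W|$ and fix a small $\varepsilon>0$. By the ergodic theorem, there is a $K$ such that the following hold for all $t,h,k$ with probability at least $1/2$:
$$|V^0(0)|^2\le K,\qquad\int_0^tY^2\le Ct+K,\qquad\Big|\int_0^t(\xi^0_{hk}-\kappa_h)\Big|\le\varepsilon t+K.$$
Here $C$ does not depend on $\varepsilon$. We work on this event.

*Comparison with the true system.* Consider the maximal interval on which
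$$\frac1{z_h(t)}\ge\frac1{2z_0}+\frac{\kappa_ht}4\qquad\text{for all }h.\tag{7}$$
There, $\Delta=V-V^0$ satisfies $\dot\Delta=-(\mathcal A(t)+\lambda)\Delta+O(z_0Y)$, with $\mathcal A(t)$ positive semidefinite. Either $\lambda>0$, or $\Delta$ is reset to zero in each task. In both cases,
$$\int_0^t|\Delta|^2\le C|\Delta(0)|^2+Cz_0^2\int_0^tY^2.$$
Each $\xi_{hk}$ is a quadratic form in $(V,W)$ whose coefficients are polynomial in the attention vectors. So $|\xi_{hk}-\xi^0_{hk}|\le C(|\Delta|Y+|\Delta|^2+z_0Y^2)$.

Put $\Xi_{hk}(t)=\int_0^t(\xi_{hk}-\kappa_h)$. By Young's inequality, there is a $K'=K'(\varepsilon,K,B)$ such that, for all sufficiently small $z_0$,
$$|\Xi_{hk}(t)|\le2\varepsilon t+K',\qquad\int_0^t\max_k|\xi_{hk}|\le Ct+K'.\tag{8}$$

*Averaging.* Fix $h$ and drop its index. The coefficients $w_k=s_i(p_k+p_k^2)$ in (2) have sum in $[1/2,2]$. They satisfy $|\dot w_k|\le C|\dot\theta|_\infty\le Cz\max_l|\xi_l|$. Integrating (2) by parts gives
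$$\frac1{z(t)}=\frac1{z(0)}+\kappa\int_0^t\sum_kw_k+\sum_kw_k(t)\Xi_k(t)-\int_0^t\sum_k\dot w_k\Xi_k.$$
If $z_0\le\varepsilon/K'$, then (7) and (8) give $z|\Xi_k|\le C\varepsilon$. Therefore
$$\frac1{z(t)}\ge\frac1{z_0}+\frac{\kappa t}2-C\varepsilon t-CK'.$$
Choose $\varepsilon$ small, and then $z_0$ small. The right side then strictly exceeds the bound in (7), so (7) holds forever. The matching bound $1/z(t)=O(t)$ follows from (2) and (8). ∎

### E.3 Saturated states are accessible

**Lemma E.3.** For every $B$ there is a $B'$ with the following property. For every $z_0>0$ there is a $\delta>0$ such that, from any state with $|V|\le B$ at the start of a task, with probability at least $\delta$ some task starts in the set
$$\mathcal U=\{\,|V|<B',\ \text{every head has leak below }z_0\text{ relative to some position}\,\}.$$

*Proof.* Under value decay, let $\mathcal T$ contain one teacher $(j,U_j)$ from the support for each $j$. Under value reset, let it contain all single-position teachers in the support.

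For a state $x$, with attention vectors in the closed simplex, let $\Gamma(x)$ be the closure of the set of states reachable from $x$ by finitely many tasks from $\mathcal T$. We include $x$ itself. By (3), or by the reset, $\Gamma(x)$ is compact and lies in $\{|V|<B'\}$ for some $B'=B'(B)$. By continuity, $y\in\Gamma(x)$ implies $\Gamma(y)\subseteq\Gamma(x)$.

Choose $y\in\Gamma(x)$ to minimize the total size of the supports of the heads. Zero coordinates remain zero, so every state in $\Gamma(y)$ has the same supports as $y$. We claim that all heads of $y$ are one-hot. Suppose instead that the support of head $h_0$ contains $j$ and another position.

*Value reset.* Let $\sigma$ be the smallest positive value of $s_{hj}$ at $y$. Apply one teacher at position $j$, and let its norm tend to infinity. By Lemma E.1, head $h_0$ tends to $e_j$. A subsequential limit lies in $\Gamma(y)$ and has a smaller total support, a contradiction.

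*Value decay.* Repeat the teacher $(j,U_j)$ forever, and let $y'\in\Gamma(y)$ be a limit point. By LaSalle's principle, $\dot F=0$ at $y'$. So at $y'$, for all $h$ and $k$,
$$\sum_ls_{hl}R_l=\lambda V_h,\qquad s_{hk}\langle V_h,R_k\rangle=\lambda s_{hk}|V_h|^2.$$
For $k\ne j$, averaging the second identity over $h$ gives
$$-|P_k|^2=\frac\lambda H\sum_hs_{hk}|V_h|^2.$$
Both sides must vanish. Thus $R_k=0$ for $k\ne j$, and $V_{h_0}=0$. The first identity for $h_0$ now gives $R_j=0$. The same identity then gives $V_h=0$ for every head. Hence $R_j=U_j\ne0$, a contradiction.

So $y$ lies in the relatively open set $\mathcal U$, and some finite sequence of teachers from the support leads from $x$ into $\mathcal U$. The same holds for all nearby states and nearby teachers. Those teachers occur with positive probability. A finite cover of the compact set of states with $|V|\le B$ gives a uniform $\delta$. ∎

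### E.4 Completing the proof

Under value decay, (3) gives
$$|V(n\tau)|^2\le e^{-2\lambda\tau}|V((n-1)\tau)|^2+\tfrac\tau2|W^{(n)}|^2.$$
By the strong law of large numbers, there is a deterministic $B$ such that almost surely infinitely many tasks start with $|V|\le B$. Under value reset this is automatic.

At each such time, Lemmas E.2 and E.3 show that the collapse described in the theorem has conditional probability at least $\delta/2$. By Lévy's zero-one law, these conditional probabilities converge to the indicator of the collapse. So it occurs almost surely.

By (A1), $|W^{(n)}|=o(\sqrt n)$ almost surely. By (3), the same bound holds for $|V|$ throughout task $n$. For $k\notin\{i_1,\dots,i_H\}$, we get $|P_k|\le|V|\max_hz_h=o(n^{-1/2})$. Thus $|R_k|^2\ge|W_k^{(n)}|^2-o(1)$. ∎

## Appendix F. Proof of Theorem 3.4

Every initial attention weight is at least $\sigma=e^{-2}/D$. So Lemma E.1 applies with all heads near, and gives the first conclusion.

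Call a task *matched* if its position is $j_1$. Let $Z=\min_h1/z_h$, with leaks taken relative to $j_1$. Put $A=c_\tau\sigma\omega^2$, which we may assume is at least $2$. By Lemma E.1, the first task raises $Z$ by at least $A$. So does every later matched task that starts with $Z\ge1$.

Consider an unmatched task, for as long as $Z\ge Z_*$. By (4), $|\dot a_h|\le1/Z_*+\max_l|a_l|$, so $|a_h|\le e^\tau/Z_*$. Since $|r|\le1$, we have $|\xi_{hk}|\le2\omega^2e^\tau/Z_*$. By (2), the task lowers $Z$ by at most $4\tau e^\tau\omega^2/Z_*$. During the task,
$$G\le2(1-r_j)\le2e^\tau/Z_*^2.\tag{9}$$

Let $N_k$ be the number of tasks between the $k$-th matched task and the next one. Suppose that
$$N_k<\frac{kA^2}{16\tau e^\tau\omega^2}\qquad\text{for all }k\ge1.\tag{10}$$
We show by induction that $Z\ge(k+1)A/2$ after the $k$-th matched task. This holds for $k=1$. Taking $Z_*=kA/2$, the next $N_k$ tasks lower $Z$ by less than $A/2$ in total, so $Z$ stays above $Z_*$. The following matched task raises it to at least $(k+2)A/2$.

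Thus $Z\ge A/2$ at all times after the first task, and (9) gives the stated bound on $G$. Finally, $\Pr(N_k\ge x)\le e^{-x/D}$. So (10) fails with probability at most
$$\sum_{k\ge1}\exp(-kc_\tau'\omega^2/D^3)\le\delta.\qquad∎$$

## Appendix G. Proof of Theorem 3.5

We use the notation of Appendix D. Since $\frac d{dt}|V|\le|s|-|s|^2|V|$ and $|s|\ge D^{-1/2}$, we always have $|V|\le\sqrt D$. Hence $L\le2D$. Each task boundary therefore raises $F$ by at most $2D$, and
$$\int_0^{N\tau}|\nabla F|^2\le2DN.$$
Put $\zeta=\mu/(7\sqrt D)$. The times with $|\nabla F|>\zeta$ form a fraction at most $98D^2/(\mu^2\tau)$ of the total. At these times $1-G\le4D$.

At all other times, $\rho\le\mu/7$. Lemma D.1 then gives
$$\big|\mu\theta_k-u_j(\mathbb 1\{k=j\}-u_k)\big|\le\mu\qquad\text{for all }k.$$
Write $u=u_j$. We get $\theta_k\le1$ for $k\ne j$, and $\theta_j\ge u(1-u)/\mu-1$. Consequently,
$$\frac u{1-u}=\frac{e^{2\theta_j}}{\sum_{k\ne j}e^{2\theta_k}}\ge\frac{1}{e^4D}\exp\Big(\frac{2u(1-u)}\mu\Big).$$

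If $u\le1/2$, this implies $2u\ge u/(e^4D\mu)$, which contradicts $\mu\le1/(120D)$. So $u>1/2$, and $e^{(1-u)/\mu}\le e^4D/(1-u)$. Either $1-u\le\mu$, or
$$1-u\le\mu\log(e^4D/\mu)\le2\mu\log(1/\mu).$$
In both cases $1-G=1-u+\rho^2\le3\mu\log(1/\mu)$. Adding the contributions of the two kinds of times completes the proof. ∎
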